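# Can Privacy Noise Leak Your Prompts? Reconstruction from the Checkpoints of In-Context Pretraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private pretraining adds Gaussian noise to every gradient step, and one expects a little noise to protect the training data at least as well as none. We show that this is false for NoisyHead, the private pretraining algorithm for linear attention of Bonnerjee et al. (2025). Consider an observer who sees finite-precision checkpoints and has no side information. If no noise is added, the observer can reconstruct only a vanishing fraction of the training prompts, however long training runs. If noise is added, the checkpoints can reveal the query token and the task estimate of every prompt. We determine the number of checkpoints this takes up to a constant factor. It does not depend on the noise level over a wide range of levels. The attack recovers up to order $D^3$ prompts from a head with $D^2$ weights, and it has a polynomial-time version for $O(D^2)$ prompts. Consequently, reconstruction risk is not monotone in the privacy budget.

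## 1 Introduction

A transformer pretrained on many regression prompts learns to solve new regression problems from its context. The linear attention head is the standard solvable model of this ability (Zhang et al., 2024; Lu et al., 2024).

Pretraining prompts can be sensitive. Bonnerjee et al. (2025) therefore proposed NoisyHead, a differentially private gradient method for this model, and bounded the prediction error caused by its noise. In practice such methods are often run with large privacy budgets. The usual justification is that even a small amount of noise obstructs reconstruction of the training data (Bhowmick et al., 2018; Ziller et al., 2024).

The noise also has a second effect. It keeps pushing the weights away from the optimum, and the way they return depends on the training data. This raises a question: *can the noise injected for privacy expose prompts that noiseless training would have kept hidden?*

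### 1.1 Main Results

The answer is yes. Our observer is passive, knows none of the $N$ training prompts, and sees the iterates rounded to $B$ bits. Each prompt enters training through its target and a rank-one matrix $x_ku_k^\top$. Here $x_k\in\mathbb R^D$ is the query token and $u_k$ is the in-context estimate of the task. The observer tries to find the directions of these two vectors.

**Theorem 1.1 (Informal).** *Let $N\asymp D^2$. Let the ridge penalty and the inverse step size have the order of the curvature of the loss, and let $B$ be polylogarithmic in $D$.*

- *Without noise, no attack correlates with more than $o(N)$ prompts, for any number $T$ of steps.*
- *With noise, $T=O(D)$ steps suffice to reconstruct all $N$ prompts, while $T=o(D)$ steps expose only $o(N)$ of them. This holds at every noise level between a precision floor and the level at which the algorithm's projection starts to act.*

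The noiseless run converges, and then its checkpoints carry no new information. The noisy run keeps fluctuating. Its fluctuations identify the Hessian of the loss, and their overall scale cancels. For an attention head the Hessian is a sum of $N$ rank-one fourth-order tensors, which can be separated.

We make four contributions.

**(1)** We give an attack that recovers every prompt when $N\le cD^3$. It uses $O(D/\beta^2)$ checkpoints, where $\beta$ is a normalized step size (Theorem 3.1).

**(2)** When $N=O(D^2)$, we carry out the attack in polynomial time from $O(D^2/\beta^2)$ checkpoints (Theorem 3.2).

**(3)** We prove that the order $D/\beta^2$ is optimal, that the range $D^3$ is optimal up to a logarithm, and that the noiseless run is safe (Theorem 4.1).

**(4)** With per-prompt gradient clipping and a $\rho$-zCDP budget, we show that reconstruction is impossible for $\rho=o(D)$, complete for $\rho\gtrsim D\log^2D$, and impossible again for $\rho=\infty$ (Theorem 5.1).

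### 1.2 Related literature and notations

Differential privacy limits reconstruction even by an adversary who knows all the other records (Balle et al., 2022; Hayes et al., 2023; Guo et al., 2023). Cairney-Leeming et al. (2026) establish a sharp reconstruction transition under zCDP, with an analysis of private linear regression. Theorem 5.1(i) is a protective bound of this known type. We show that it is nearly attained for the whole training set at once by an adversary who knows no record, and that the same adversary fails when the noise is removed.

Attacks without side information usually need a model that is large compared with the data. Wang et al. (2023) apply tensor decomposition to the gradient of a wide network. Petrov et al. (2024) exploit low-rank attention gradients when there are fewer tokens than dimensions. Iurada et al. (2025) place the threshold for a single trained model where the parameter count exceeds the number of samples times their dimension, which here would mean $N\ll D$. Driouich et al. (2022) use the linearity of least-squares updates to recover a client's model in federated learning. To our knowledge, privacy noise has not previously been shown to be what makes reconstruction possible.

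Several of our tools are known. Process noise identifies a linear system at a rate independent of its scale (Simchowitz et al., 2018). Overcomplete fourth-order tensors can be decomposed efficiently (Ma et al., 2016; Hopkins et al., 2019; Dastidar et al., 2025), and recently this was done beyond the spectral threshold for random symmetric tensors (arXiv:2612.07768). Our tensor is partially symmetric, weighted and perturbed, so we give a direct proof, but we do not claim the decomposition range as new. That proof uses the rounding of Ma et al. (2016) and a symmetric-extension lift as in Lancien (2016). Lemma A.1 adapts the moment comparison of Haagerup and Thorbjørnsen (1999), Buchholz (2001) and Pisier (2014).

#### 1.2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and use the convention $\operatorname{vec}(xu^\top)=x\otimes u$. For a symmetric matrix $M$ on $\mathbb R^D\otimes\mathbb R^D$, put
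$$M(x,v)=(x\otimes v)^\top M(x\otimes v),\qquad \|M\|_\otimes=\sup_{\|x\|=\|v\|=1}|M(x,v)|.$$
Let $\mathcal P(M)=M-D^{-1}I\otimes\operatorname{tr}_1M$, where $\operatorname{tr}_1$ traces out the first factor. Then $\mathcal P(I)=0$, and $\mathcal P$ at most doubles both $\|\cdot\|$ and $\|\cdot\|_\otimes$.

Limits are taken as $D\to\infty$. Constants $c,C$ may depend on quantities declared fixed, but never on the noise level.

## 2 Problem Formulation

We use the model of Bonnerjee et al. (2025). Prompt $k\in[N]$ has a task $w_k\sim\mathcal N(0,I_D)$ and tokens $x_{k,i}\sim\mathcal U(\mathbb S^{D-1})$ for $i\le L+1$. Its responses are $y_{k,i}=w_k^\top x_{k,i}+\epsilon_{k,i}$, with $\epsilon_{k,i}\sim\mathcal N(0,\tau^2)$. All draws are independent, and $\nu=1+\tau^2$ is fixed. Write $(x_k,y_k)=(x_{k,L+1},y_{k,L+1})$ and
$$u_k=\frac1L\sum_{i=1}^Ly_{k,i}x_{k,i},\qquad v_k=\frac{u_k}{\|u_k\|},\qquad Z_k=x_ku_k^\top .$$
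The head predicts $\langle\Gamma,Z_k\rangle$. The squared cosine between $v_k$ and $w_k$ is $(1+o(1))L/(L+\nu D)$ by Lemma A.2. For long contexts, finding $v_k$ therefore means finding the task.

NoisyHead clips all responses to $[-\mathcal C,\mathcal C]$ and projects the resulting features onto the Frobenius ball of radius $G$. Call the results $\tilde y_k$ and $\tilde Z_k$. Starting from $\Gamma^0=0$, it takes $T$ steps of
$$\Gamma^{t+1}=\Pi_R\Big((1-2\eta\lambda)\Gamma^t-\frac\eta N\sum_k\big(\langle\Gamma^t,\tilde Z_k\rangle-\tilde y_k\big)\tilde Z_k+s\,\xi_t\Big).\tag{2.1}$$
Here $\Pi_R$ projects onto the ball of radius $R$, and $\xi_t$ has independent standard Gaussian entries. Define
$$g^2=\frac1D+\frac\nu L,\qquad \omega_k=\frac{\|u_k\|^2}{g^2},\qquad \beta=\frac{\eta g^2}N .$$
Thus $g$ is the typical norm of $Z_k$, and $\beta$ is the step size times the curvature contributed by one prompt.

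Let $\theta_t=\operatorname{vec}\Gamma^t$. Training is exact, but the released **checkpoint** $\tilde\theta_t$ is $\theta_t$ with each entry rounded to the grid $\Delta(\mathbb Z+U)$, where $\Delta=2^{-B}R$. The offset $U\sim\mathcal U[0,1]$ is public and drawn once. It serves only to rule out rounding ties.

The following assumptions hold throughout.

- **(A1)** $N\ge D$, $L/\log D\to\infty$, and $\log_2D\le B\le D$. The quantities $N$, $L$ and $1/\beta$ are at most a fixed power of $D$. So is $T$ when $s>0$.
- **(A2)** $\mathcal C\ge\sqrt{2\nu\log(NL)}$, $G\ge2g$, and $R\ge\mathcal C\min\{G/\lambda,\lambda^{-1/2}\}$.
- **(A3)** $c_0\le\eta\lambda\le1/4$ for a fixed $c_0>0$, and $\beta(1+N/D^2)\le c_1$, where $c_1$ is the absolute constant from Lemma A.2.

Assumption (A3) says that gradient descent is stable and converges geometrically. When $L=O(D)$, the hyperparameters in Theorem 4.1 of Bonnerjee et al. satisfy (A2) and (A3). The assumptions also allow $N\asymp D^2$, $\lambda\asymp g^2/D^2$ and $\beta\asymp1$, which is the regime of Theorem 1.1.

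We call a noise level **admissible** if
$$\frac{2^{-B}D^3}{\beta}\le\frac sR\le\frac{c_2}D,\qquad c_2=\frac{\sqrt{c_0}}6.\tag{2.2}$$

**Definition 2.1.** An *attack* is a randomized map from the checkpoints and public parameters to a list of at most $N$ pairs $(\hat x,\hat v)$ of unit vectors. It *$\alpha$-recovers* prompt $k$ if some pair satisfies
$$|\langle\hat x,x_k\rangle\langle\hat v,v_k\rangle|\ge1-\alpha.$$
Its *exposed fraction* $F_\alpha$ is the fraction of $k\in[N]$ for which some pair satisfies $|\langle\hat x,x_k\rangle|\ge\alpha$ or $|\langle\hat v,v_k\rangle|\ge\alpha$.

We fix $\alpha>0$, smaller than a suitable absolute constant. Our attacks achieve the strong criterion, and our impossibility results exclude even the weak one.

## 3 Reconstruction from Noisy Pretraining

While clipping and projection are inactive, (2.1) reads
$$\theta_{t+1}-\theta^\infty=A(\theta_t-\theta^\infty)+s\xi_t,\qquad A=(1-2\eta\lambda)I-\beta\sum_k\omega_k\,x_kx_k^\top\otimes v_kv_k^\top,\tag{3.1}$$
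where $\theta^\infty$ is the ridge fixed point. At stationarity, the covariance of a three-step increment exceeds that of a one-step increment by exactly $2s^2A$. The attack uses this identity to estimate
$$W=-\beta^{-1}\mathcal P(A)=\sum_k\omega_k\,(x_kx_k^\top-I/D)\otimes v_kv_k^\top .$$

**Algorithm 1 (Reconstruction from checkpoints).**

1. Let $d_{t,j}=(\tilde\theta_{t+j}-\tilde\theta_t)/s$. Let $\hat A$ be the average of $\frac12(d_{t,3}d_{t,3}^\top-d_{t,1}d_{t,1}^\top)$ over $T/2\le t\le T-3$.
2. Set $\hat W=-\beta^{-1}\mathcal P(\hat A)$.
3. Call a pair of unit vectors $(x,v)$ *acceptable* if $\hat W(x,v)\ge1-\alpha/2$ and $|\langle v,\hat v\rangle|\le1/2$ for every $\hat v$ already listed. Add acceptable pairs until none remains or the list has $N$ entries.

**Theorem 3.1.** *There are constants $c,C>0$ with the following property. If $N\le cD^3$, $s$ is admissible, and*
$$T\ge CD/\beta^2,$$
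*then with probability $1-o(1)$ Algorithm 1 $\alpha$-recovers every training prompt.*

The proof is in Section A.1.

*Remark 3.1.* When $\beta\asymp1$, the attack uses far fewer checkpoints than the dimension $D^2$ of the system. It needs $A$ only in the norm $\|\cdot\|_\otimes$. The product structure of attention is essential. In least squares with unstructured Gaussian examples, an orthogonal mixing of the examples preserves both their law and all the iterates, so individual examples cannot be identified.

Step 3 is an exhaustive search. With a factor $D$ more checkpoints it can be made efficient. As usual, we count solving a semidefinite program of polynomial size as polynomial time.

**Theorem 3.2.** *Fix any $\gamma>0$. If $N\le\gamma D^2$, $s$ is admissible, and $T\ge CD^2/\beta^2$, then a randomized attack running in time $D^{O(1)}$ $\alpha$-recovers every prompt with probability $1-o(1)$. The exponent depends on $\alpha$ and $\gamma$.*

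The proof is in Section A.2.

## 4 Limits of Reconstruction

The next theorem shows that the noise is responsible for the leak, and that Theorem 3.1 cannot be substantially improved.

**Theorem 4.1.** *The following bounds hold for every attack, whatever its running time.*

*(i) (No noise.) If $s=0$, then for every $T$,*
$$\mathbb EF_\alpha\le C\,\frac{DB^2}N+o(1).$$

*(ii) (Admissible noise.) If $s$ is admissible, then*
$$\mathbb EF_\alpha\le C\Big(\frac{DB^2}N+\min\Big\{\frac{T\beta^2}D,\ \frac{D^3\log D}N\Big\}\Big)+o(1).$$

The proof is in Section A.3.

*Remark 4.1.* For $DB^2\ll N\le cD^3$, Theorems 3.1 and 4.1 locate the reconstruction time at $T\asymp D/\beta^2$, independently of $s$. Bonnerjee et al. recommend early stopping for the sake of accuracy. Here the stopping time also decides whether the prompts are exposed, while raising the noise anywhere within (2.2) does not change the order of the threshold.

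*Remark 4.2.* Part (i) concerns finite precision and an observer without side information. It does not say that noiseless training is differentially private. Nor does Theorem 3.1 contradict the privacy theorem of Bonnerjee et al., whose calibration gives an admissible $s$ only when $\varepsilon\gtrsim\beta TD$.

## 5 Dependence on the Privacy Budget

Per-prompt gradient clipping (Abadi et al., 2016) gives a much tighter calibration. In (2.1), project each summand $(\langle\Gamma^t,\tilde Z_k\rangle-\tilde y_k)\tilde Z_k$ onto the ball of radius $K$. Each step then has sensitivity at most $2\eta K/N$. By the Gaussian mechanism and composition theorems of Bun and Steinke (2016), the whole trajectory is $\rho$-zCDP with
$$\rho=\frac{2T\eta^2K^2}{N^2s^2}.\tag{5.1}$$
This means that replacing one prompt changes its law by at most $\rho a$ in Rényi divergence of each order $a\ge1$.

**Theorem 5.1.** *Let $DB^2\ll N\le cD^3$ and $T=\lceil CD/\beta^2\rceil$, with $c,C$ from Theorem 3.1. Let $R\ge D/(c_2g)$ and $K=C_3\,g\log D$, with $C_3$ a large constant. Choose $s$ from $\rho$ by (5.1). Then, for a constant $C_4$:*

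*(i) If $\rho=o(D)$, every attack has $\mathbb EF_\alpha\to0$.*

*(ii) If $\rho\ge C_4D\log^2D$ and $s$ satisfies the lower bound in (2.2), Algorithm 1 $\alpha$-recovers every prompt with probability $1-o(1)$.*

*(iii) If $\rho=\infty$, that is, $s=0$, every attack has $\mathbb EF_\alpha\to0$.*

*In case (ii), with probability $1-o(1)$, the final noisy and noiseless heads have mean squared prediction difference $O(D\log^2D/\rho)$ on a fresh prompt.*

The proof is in Section A.4.

*Remark 5.1.* If $B=\lceil\log^2D\rceil$ and $gR$ is polynomial in $D$, case (ii) covers every polynomially bounded budget above $C_4D\log^2D$. For $\rho\gg D\log^2D$, the noise has a vanishing effect on predictions, yet it moves the exposed fraction from $o(1)$ to $1$.

## 6 Conclusion

For a linear attention head, privacy noise lets an observer of the checkpoints measure the Hessian, and the Hessian determines each query and task estimate up to sign and scale. A large privacy budget can therefore protect less against reconstruction than no noise at all.

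Our results concern full-batch training on isotropic prompts, and we do not recover targets or individual context tokens. Two gaps remain open: the factor $\log^2D$ in Theorem 5.1, and the factor $D$ between the numbers of checkpoints used by the unrestricted and the efficient attack.

## A Theoretical Details

Put $\zeta=\alpha^8$. The auxiliary lemmas are proved in Section A.5, independently of the theorems. The event $\mathcal G$ and the coherence bound $\mu$ are those of Lemma A.2. The noiseless path $\bar\theta_t$ and the stationary process $e_t$ are those of Lemma A.4.

### A.1 Proof of Theorem 3.1

**Estimation.** Fix a training set in $\mathcal G$. For $t\ge T/2$ we have $\|A^t\|\le2^{-B}$, because $T\ge CD\ge CB$. Lemma A.4 and (2.2) give, with probability $1-o(1)$,
$$\|\tilde\theta_t-\theta^\infty-se_t\|\le D\Delta\le s\beta/D^2\qquad(T/2\le t\le T).$$
Let $\hat A_0$ be $\hat A$ with $d_{t,j}$ replaced by $e_{t+j}-e_t$. Since $\|e_t\|\le CD$, we obtain $\|\hat A-\hat A_0\|\le C\beta/D$.

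The stationary covariances are $\mathbb Ee_te_{t'}^\top=A^{|t-t'|}(I-A^2)^{-1}$. Hence $e_{t+j}-e_t$ has covariance $2(I-A^j)(I-A^2)^{-1}$, and
$$\mathbb E\hat A_0=(A-A^3)(I-A^2)^{-1}=A.$$

Fix a unit vector $z$ and $j\in\{1,3\}$. The Gaussian vector $(\langle z,e_{t+j}-e_t\rangle)_t$ has a covariance matrix with bounded absolute row sums, since $\|A\|\le1-2c_0$. Its squared norm is therefore a weighted sum of at most $T$ independent $\chi^2_1$ variables with bounded weights. Bernstein's inequality gives
$$\mathbb P\big(|z^\top(\hat A_0-A)z|>\zeta\beta/16\big)\le4e^{-cT\beta^2}.$$

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. We apply this in each of the two factors, with $9^{2D}$ points in all, or once in $\mathbb R^{D^2}$, with $9^{D^2}$ points. After applying $\mathcal P$, with probability $1-o(1)$,
$$\|\hat W-W\|_\otimes\le\zeta\ \text{ if }T\ge CD/\beta^2,\qquad \|\hat W-W\|\le\zeta\ \text{ if }T\ge CD^2/\beta^2.\tag{A.1}$$

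**Search.** By (A.1) and Lemma A.3, every acceptable pair satisfies
$$\max_k|\langle x,x_k\rangle\langle v,v_k\rangle|\ge1-\alpha/2-2\zeta\ge1-\alpha .$$
It therefore recovers some prompt. Two unit vectors whose absolute correlations with the same $v_k$ are at least $1-\alpha$ have absolute inner product above $1/2$. So the listed pairs recover distinct prompts.

Suppose prompt $k$ has not yet been recovered. Then $\hat W(x_k,v_k)\ge1-2\zeta$ by Lemma A.3, and every listed $\hat v$ satisfies
$$|\langle v_k,\hat v\rangle|\le\mu+\sqrt{2\alpha}\le\sqrt{3\alpha}.\tag{A.2}$$
Thus $(x_k,v_k)$ is acceptable, and the search continues until every prompt is recovered. ∎

### A.2 Proof of Theorem 3.2

By Section A.1, it suffices to find an acceptable pair efficiently whenever a prompt remains. We may assume $\|\hat W-W\|\le\zeta$.

Let $\ell$ be a large constant. All polynomials in $(x,v)$ below have degree at most $100\ell$. Write $f\sqsubseteq f'$ if $f'-f$ is a sum of squares modulo $\|x\|^2=\|v\|^2=1$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ that respects $\sqsubseteq$ and has $\tilde{\mathbb E}1=1$. Such functionals satisfy Cauchy–Schwarz and are described by a semidefinite program of polynomial size.

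Set $p_k=\langle v,v_k\rangle^2$, $b=v^{\otimes8}$ and $b_k=v_k^{\otimes8}$. The Gram matrices of $(b_k)$ and $(b_k\otimes b_k)$ have norm at most $1+N\mu^8=1+o(1)$. In particular,
$$\sum_kp_k^8=\sum_k\langle b,b_k\rangle^2\sqsubseteq2.\tag{A.3}$$

**Step 1: a certificate.** We show that, with probability $1-o(1)$, every pseudo-expectation satisfies
$$\tilde{\mathbb E}\,\hat W(x,v)\ge1-2\zeta\quad\Longrightarrow\quad\sum_k\tilde{\mathbb E}\,p_k^{16}\ge1-81\zeta.\tag{A.4}$$

On $(\mathbb R^D)^{\otimes\ell}$, let $P_k$ be the sum over $j\le\ell$ of $v_kv_k^\top$ acting on factor $j$. Define $Y_k=\omega_k\min(P_k,7)$ by the spectral calculus. Then $\|Y_k\|\le14$ and
$$\Big\|\sum_kY_k^2\Big\|\le28\Big\|\sum_kP_k\Big\|\le C\ell N/D.$$
Apply Lemma A.1 conditionally on the $u_k$. For $\ell$ large enough in terms of $\gamma$ and $\zeta$, it gives
$$\Big\|\sum_k(x_kx_k^\top-I/D)\otimes Y_k\Big\|\le C(\sqrt{\gamma\ell}+1)\le\zeta\ell.\tag{A.5}$$

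Define
$$\phi_k=\frac1\ell\sum_{i=0}^\ell(i-7)_+\binom\ell i\,p_k^i(1-p_k)^{\ell-i}.$$
Both $p_k$ and $1-p_k$ are sums of squares modulo the sphere equations, and $0\le(i-7)_+\le\min\{i,\binom i8\}$. Comparing terms gives
$$0\sqsubseteq\phi_k\sqsubseteq p_k,\qquad \phi_k\sqsubseteq\ell^7p_k^8.$$
The spectral distribution of $P_k$ in the vector $v^{\otimes\ell}$ is $\operatorname{Bin}(\ell,p_k)$. So the quadratic form of $Y_k$ at that vector is $\ell\omega_k(p_k-\phi_k)$. Evaluating (A.5) at $x\otimes v^{\otimes\ell}$ yields
$$W(x,v)\sqsubseteq\zeta+(1+\zeta)\,x^\top\Phi x,\qquad\Phi=\sum_k\phi_kx_kx_k^\top .$$
The hypothesis of (A.4) therefore implies $\tilde{\mathbb E}\,x^\top\Phi x\ge1-5\zeta$.

For a symmetric polynomial matrix $\Psi$, Lagrange's identity gives $(x^\top\Psi x)^2\sqsubseteq x^\top\Psi^2x\sqsubseteq\operatorname{tr}\Psi^2$. Squaring four times, with Cauchy–Schwarz for $\tilde{\mathbb E}$, we get
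$$(1-5\zeta)^{16}\le\tilde{\mathbb E}\operatorname{tr}\Phi^{16}.$$
Expand the trace. Every term whose indices are not all equal has a coefficient of absolute value at most $\mu$. By (A.3),
$$\operatorname{tr}\Phi^{16}\sqsubseteq\sum_k\phi_k^{16}+\mu\Big(\sum_k\phi_k\Big)^{16}\sqsubseteq\sum_kp_k^{16}+\mu(2\ell^7)^{16}.$$
Since $\mu\to0$, this proves (A.4).

**Step 2: the program.** Suppose $n\ge1$ prompts remain. Find a pseudo-expectation such that:

- $\tilde{\mathbb E}\hat W(x,v)\ge1-2\zeta$;
- $\tilde{\mathbb E}[(3\alpha-\langle v,\hat v\rangle^2)f^2]\ge0$ for every listed $\hat v$ and every $f$ of degree at most $15$;
- $\|\tilde{\mathbb E}\,bb^\top\|$ and $\|\tilde{\mathbb E}\,(b\otimes b)(b\otimes b)^\top\|$ are at most $(1+\zeta)/n$.

The uniform distribution on the remaining pairs $(x_k,v_k)$ is feasible, by Lemma A.3, (A.2) and the Gram bounds.

If a listed $\hat v$ recovers prompt $j$, then $p_j\sqsubseteq2\langle v,\hat v\rangle^2+4\alpha$. Applying the second constraint eight times gives $\tilde{\mathbb E}p_j^{16}\le(10\alpha)^8\,\tilde{\mathbb E}p_j^8$. By (A.3), the recovered prompts contribute at most $C\alpha^8$ to the sum in (A.4). So some remaining $k$ satisfies
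$$n\,\tilde{\mathbb E}\langle b,b_k\rangle^3=n\,\tilde{\mathbb E}p_k^{12}\ge n\,\tilde{\mathbb E}p_k^{16}\ge1-C\alpha^8 .\tag{A.6}$$
Here and in Step 3, the constants $C$ are absolute.

**Step 3: rounding.** Put $\mathcal T(a)=n\,\tilde{\mathbb E}[\langle a,b\rangle bb^\top]$. Cauchy–Schwarz and the third constraint give $\|\mathcal T(a)\|_F\le(1+\zeta)\|a\|$. Together with (A.6), this implies
$$\|\mathcal T(b_k)-b_kb_k^\top\|_F\le C\alpha^4.$$
The tensor $\tilde{\mathbb E}\,b^{\otimes3}$ is symmetric. So the same bound on $\|\mathcal T(a)\|_F$ gives $\|\sum_i\mathcal T(a_i)^2\|\le(1+\zeta)^2$ for every orthonormal family $(a_i)$.

Draw a standard Gaussian $a\in\mathbb R^{D^8}$ and write $a=a_0b_k+a^\perp$. For symmetric $d\times d$ matrices $M_i$ and independent standard Gaussians $\gamma_i$, one has $\mathbb E\|\sum_i\gamma_iM_i\|\le(2\|\sum_iM_i^2\|\log2d)^{1/2}$ (Tropp, 2015). Hence $\|\mathcal T(a^\perp)\|\le C\sqrt{\log D}$ with probability at least $1/2$. Independently, $a_0\ge\alpha^{-4}\sqrt{\log D}$ with probability at least $D^{-\alpha^{-8}}$. On both events,
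$$\|\mathcal T(a)/a_0-b_kb_k^\top\|\le C\alpha^4.$$

Reshape the top eigenvector of $\mathcal T(a)$ into a $D\times D^7$ matrix, and let $\hat v$ be its top left singular vector. By eigenvector perturbation, $\hat v$ is within $C\alpha^4$ of $\pm v_k$. Let $\hat x$ maximize $\hat W(\cdot,\hat v)$, which is an eigenvector computation. Lemma A.3 gives $\hat W(\hat x,\hat v)\ge1-C\alpha^8$. With (A.2), this shows that the pair is acceptable.

Acceptability can be tested. So polynomially many draws find an acceptable pair except with probability $e^{-D}$. A union bound over the $N$ rounds completes the proof. ∎

### A.3 Proof of Theorem 4.1

**(i)** On $\mathcal G$ we have $\theta_t=\bar\theta_t$. So there is $t_1=O(B)$ such that $\|\theta_t-\theta^\infty\|<\Delta/D^3$ for all $t\ge t_1$. With probability at least $1-2/D$ over $U$, no entry of $\theta^\infty$ lies within $\Delta/D^3$ of a rounding boundary. All checkpoints from time $t_1$ onward then coincide.

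Outside an event of probability $o(1)$, the attack can thus be simulated from $U$ and the first $t_1$ checkpoints. Given $U$, these take at most $t_1D^2(B+2)$ bits. Apply Lemma A.5.

**(ii)** Define an auxiliary observation $O$. On $\mathcal G$ it is the unrounded path of the linear recursion (3.1), and off $\mathcal G$ it is the zero path. By Lemma A.4, the checkpoints can be simulated from $O$ and $U$ with error probability $o(1)$. It remains to bound the information in $O$.

On $\mathcal G$, let $m_t$ be $\bar\theta_{\min(t,t_2)}$ rounded entrywise to multiples of $\Delta/(DT)$. A suitable $t_2=O(B)$ gives $\|m_t-\bar\theta_t\|\le\Delta/T\le s/T$ for all $t$. The sequence $(m_t)$ has entropy $O(D^2B^2)$.

Let $A'$ be a finitely valued function of the data with $\|A'\|\le2$. Let $Q$ consist of the indicator of $\mathcal G$ and, on $\mathcal G$, of $(m_t)$ and $A'$. Given $Q$, we compare $O$ on $\mathcal G$ with the chain started at zero and defined by
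$$\theta_{t+1}=m_{t+1}+A'(\theta_t-m_t)+s\xi_t .$$
The true chain satisfies $\theta_{t+1}=\bar\theta_{t+1}+A(\theta_t-\bar\theta_t)+s\xi_t$. The two drifts differ by
$$(A-A')(\theta_t-\bar\theta_t)+(\bar\theta_{t+1}-m_{t+1})-A'(\bar\theta_t-m_t).$$
Given the data, $\theta_t-\bar\theta_t$ is centered with covariance at most $s^2I/(2c_0)$. By the chain rule, the relative entropy of the true chain with respect to the comparison chain is at most $CT\|A-A'\|_F^2+C$. Hence
$$I(\text{data};O)\le H(Q)+I(\text{data};O\mid Q)\le CD^2B^2+H(A')+CT\,\mathbb E\big[\mathbf 1_{\mathcal G}\|A-A'\|_F^2\big].$$

We make two choices of $A'$.

- Let $A'$ be the expectation of $A$ with each $\omega_k$ replaced by $\min(\omega_k,2)$. This is a deterministic multiple of $I$, of norm at most $1$. By independence of the prompts, the last term is at most $CTN\beta^2$.
- Let $A'$ be $\mathbf 1_{\mathcal G}A$ rounded entrywise to multiples of $1/(D^2T)$. Then $H(A')\le CD^4\log D$, and the last term is $O(1)$.

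Therefore $I(\text{data};O)\le CD^2B^2+C\min\{TN\beta^2,D^4\log D\}$. Lemma A.5 finishes the proof. ∎

### A.4 Proof of Theorem 5.1

**(i)** Let $O$ be the trajectory. Independence of the prompts, convexity of relative entropy, and zCDP give
$$I(\text{prompt }k;O)\le I(\text{prompt }k;O\mid\text{other prompts})\le\rho.$$
Apply Lemma A.5.

**(ii) and (iii).** By (5.1),
$$g^2s^2=2C_3^2\,T\beta^2\log^2D/\rho=O(D\log^2D/\rho).$$
So $gs\le1$ when $C_4$ is large, and then $s\le c_2R/D$. We show that, along the linear recursion (3.1), with probability $1-o(1)$,
$$\max_{k\le N,\ t\le T}|\langle\theta_t,\operatorname{vec}Z_k\rangle-y_k|\le C\log D,\tag{A.7}$$
with $C$ independent of $C_3$. Since $\|Z_k\|_F\le2g$, gradient clipping then never acts. Parts (ii) and (iii) follow from Theorems 3.1 and 4.1(i).

For data in $\mathcal G$, the variable $\langle\theta_t-\bar\theta_t,\operatorname{vec}Z_k\rangle$ is centered Gaussian with variance at most $Cs^2g^2\le C$. Also $y_k\sim\mathcal N(0,\nu)$. A union bound handles both. It remains to bound $\langle\bar\theta_t,\operatorname{vec}Z_k\rangle$.

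Let $\bar\theta_t^{(k)}$ be the noiseless linear path with prompt $k$ deleted and the factor $1/N$ kept. It is independent of prompt $k$. On $\mathcal G$, the argument for Lemma A.2(d) gives
$$\|\bar\theta_t^{(k)}\|\le C\lambda^{-1/2}\le C\sqrt\eta=C\sqrt{\beta N}/g\le CD/g .$$

For a fixed matrix $M$, we have $|x_k^\top Mv_k|\le C\|M\|_F\log D/D$ outside an event of arbitrarily small polynomial probability. To see this, bound each coordinate of $v_k$ in the right singular basis of $M$ by $C\sqrt{\log D/D}$, and then use the spherical tail bound for $x_k$. Consequently the residuals $r_t^{(k)}=\langle\bar\theta_t^{(k)},\operatorname{vec}Z_k\rangle-y_k$ are all $O(\log D)$.

The difference $\delta_t=\bar\theta_t-\bar\theta_t^{(k)}$ satisfies
$$\delta_0=0,\qquad\delta_{t+1}=A\delta_t-(\eta/N)\,r_t^{(k)}\operatorname{vec}Z_k.$$
Thus $|\langle\delta_t,\operatorname{vec}Z_k\rangle|\le\beta\omega_k\max_t|r_t^{(k)}|/(2c_0)$, which proves (A.7).

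Finally, Lemma A.4 gives $\|\theta_T-\bar\theta_T\|\le CsD$. A fresh feature satisfies $\mathbb E[\operatorname{vec}Z\operatorname{vec}Z^\top]\preceq g^2I/D^2$. So the mean squared prediction difference is $O(g^2s^2)$. ∎

### A.5 Auxiliary Lemmas

**Lemma A.1.** *Let $Y_1,\dots,Y_N$ be fixed symmetric $n\times n$ matrices with $n\le e^D$, $\|Y_k\|\le r$ and $\|\sum_kY_k^2\|\le\varsigma^2$. Let $S=\sum_k(x_kx_k^\top-I/D)\otimes Y_k$. There is an absolute constant $C$ such that, for every integer $j\ge1$,*
$$\mathbb P\big(\|S\|>Cj(r+\varsigma/\sqrt D)\big)\le e^{-jD}.$$

*Proof.* Write $x_k=\gamma_k/\|\gamma_k\|$ with $\gamma_k$ standard Gaussian, and let $\gamma_k'$ be independent copies. Then
$$D(x_kx_k^\top-I/D)=\mathbb E[\gamma_k\gamma_k^\top-\gamma_k'\gamma_k'^\top\mid x_k].$$
The matrix inside the expectation equals $a_ka_k'^\top+a_k'a_k^\top$, where $a_k,a_k'=(\gamma_k\pm\gamma_k')/\sqrt2$ are independent standard Gaussians. Put $F=\sum_ka_ka_k'^\top\otimes Y_k$. Jensen's inequality and the triangle inequality for Schatten norms give
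$$\mathbb E\operatorname{tr}S^{2q}\le(2/D)^{2q}\,\mathbb E\operatorname{tr}(FF^\top)^q .$$

Apply Wick's formula to the $a_k$ and to the $a_k'$:
$$\mathbb E\operatorname{tr}(FF^\top)^q=\sum_{\pi,\pi'}w(\pi,\pi')\sum_{k}\operatorname{tr}(Y_{k_1}\cdots Y_{k_{2q}}).$$
Here $\pi$ and $\pi'$ range over pairings of $[2q]$, and the weight $w(\pi,\pi')\ge0$ depends on neither $N$ nor the $Y_k$. The inner sum is over index sequences that are constant on the blocks of $\pi\vee\pi'$. Each block has at least two elements.

Give each block an auxiliary space with orthonormal basis $f_0,\dots,f_N$. Place $\sum_kY_k\otimes f_0f_k^\top$ at the first position of the block, $\sum_kY_k\otimes f_kf_0^\top$ at its last position, and $\sum_kY_k\otimes f_kf_k^\top$ at its other positions. These operators have norms at most $\varsigma$, $\varsigma$ and $r$. The product over all positions, compressed to $f_0$ in each auxiliary space, is exactly $\sum_kY_{k_1}\cdots Y_{k_{2q}}$.

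With $m=D+\lceil\varsigma^2/r^2\rceil$, the inner sum is therefore at most $nr^{2q}m^{\#\text{blocks}}$. The factor $m^{\#\text{blocks}}$ is the value of that sum for $m$ scalar coefficients equal to $1$. Hence
$$\mathbb E\operatorname{tr}(FF^\top)^q\le nD\,r^{2q}\,\mathbb E\|XX'^\top\|^{2q},$$
where $X$ and $X'$ are independent $D\times m$ Gaussian matrices.

The matrix $XX'^\top$ has the law of $(XX^\top)^{1/2}X''$, with $X''$ an independent $D\times D$ Gaussian matrix. For $q=jD$, the usual Gaussian norm bounds give $(\mathbb E\|XX'^\top\|^{2q})^{1/2q}\le Cj\sqrt{mD}$. Also $(nD)^{1/2q}\le C$. Markov's inequality finishes the proof. ∎

**Lemma A.2.** *For a small absolute constant $c_1$ in (A3), there is an event $\mathcal G$ of probability $1-o(1)$, determined by the prompts, on which the following hold uniformly in $k$.*

*(a) No response or feature is clipped, $\sum_ky_k^2\le2\nu N$, $\omega_k=1+o(1)$, and $\langle v_k,w_k\rangle^2/\|w_k\|^2=(1+o(1))L/(L+\nu D)$.*

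*(b) For $k\ne l$, both $|\langle x_k,x_l\rangle|$ and $|\langle v_k,v_l\rangle|$ are at most $\mu=C\sqrt{\log D/D}$.*

*(c) $\|\sum_kv_kv_k^\top\|\le CN/D$ and $\sup_{\|v\|=1}\sum_k\langle v,v_k\rangle^4\le C(1+N/D^2)$, with $C$ absolute.*

*(d) $\frac14I\preceq A\preceq(1-2c_0)I$ and $\|\theta^\infty\|\le R/2$.*

*Proof.* (a) Each response is $\mathcal N(0,\nu)$, so it is clipped with probability $o(1/(NL))$. The bound on $\sum_ky_k^2$ is the law of large numbers.

Fix a prompt and let $e=w/\|w\|$. Each of the following statements fails with probability smaller than any power of $1/D$. First, $\|w\|^2=(1+o(1))D$ and $\max_i\langle x_i,e\rangle^2=o(1)$. Next, given such a $w$, the variables $y_i$ and $\sqrt D\langle x_i,e\rangle$ have bounded sub-Gaussian norms. Since $L/\log D\to\infty$, Bernstein's inequality gives
$$\sqrt D\langle u,e\rangle=1+o(1),\qquad L^{-1}\textstyle\sum_{i\le L}y_i^2=\nu+o(1).$$

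Condition also on the $y_i$ and the $\langle x_i,e\rangle$. The part of $u$ orthogonal to $e$ is $L^{-1}\sum_ia_if_i$, where $\|a\|^2=(\nu+o(1))L$ and the $f_i$ are independent uniform unit vectors in $e^\perp$. The function $\|\sum_ia_if_i\|$ is $\|a\|$-Lipschitz and has second moment $\|a\|^2$. By concentration on a product of spheres, it equals $(1+o(1))\|a\|$. Hence $\|u\|^2=(1+o(1))g^2<G^2$, and (a) follows by a union bound.

(b), (c) By rotation invariance, the $x_k$ and $v_k$ are independent uniform unit vectors. The spherical tail bound gives (b). For an $N\times D$ Gaussian matrix $X$ and $p\in\{2,4\}$, Chevet's inequality gives $\mathbb E\|X\|_{2\to p}\le\sqrt D+CN^{1/p}$. This norm is $1$-Lipschitz in $X$. With probability $1-o(1)$, all rows of $X$ have length at least $\sqrt D/2$. Normalizing the rows gives (c).

(d) Lemma A.1 with $Y_k=\omega_kv_kv_k^\top$ gives $\|W\|\le C(1+\sqrt N/D)$. With (c), this implies
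$$\Big\|\sum_k\omega_kx_kx_k^\top\otimes v_kv_k^\top\Big\|\le C_1(1+N/D^2)$$
for an absolute $C_1\ge1$. Taking $c_1=1/(4C_1)$ gives the bounds on $A$.

Let $\mathbf Z$ have rows $\operatorname{vec}Z_k/\sqrt N$, and let $y=(y_k)_{k\le N}$. Then $\theta^\infty=(\mathbf Z^\top\mathbf Z+2\lambda I)^{-1}\mathbf Z^\top y/\sqrt N$. Its norm is at most $\mathcal CG/(2\lambda)$. By the singular value decomposition, it is also at most $\|y\|/\sqrt{8\lambda N}$. Now use (A2). ∎

**Lemma A.3.** *Let $m(x,v)=\max_k|\langle x,x_k\rangle\langle v,v_k\rangle|$. If $N\le cD^3$ for a small $c=c(\zeta)$, then with probability $1-o(1)$, for all unit vectors $x$ and $v$,*
$$m(x,v)^2-\zeta\le W(x,v)\le m(x,v)+\zeta.$$

*Proof.* Fix a small $\kappa>0$. Condition on vectors $u_k$ that satisfy Lemma A.2(c) and $\omega_k\le2$. For $v$ in the unit ball, put
$$h_k(v)=\omega_k\min(\langle v,v_k\rangle^2,\kappa^2),\qquad S(v)=\sum_kh_k(v)(x_kx_k^\top-I/D).$$
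Then $\|h(v)-h(v')\|_\infty\le4\kappa\|v-v'\|$. By Cauchy–Schwarz and the fourth-moment bound, $\|h(v)-h(v')\|\le C(1+N/D^2)^{1/2}\|v-v'\|$.

Let $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j$ be a $2^{-j}$-net of the ball with at most $e^{2jD}$ points. Apply Lemma A.1, with $n=1$ and parameter $5j$, to $S(v)-S(v')$ for each pair in $\mathcal N_j\times\mathcal N_{j-1}$ at distance at most $3\cdot2^{-j}$. The total failure probability is at most $\sum_{j\ge1}e^{-jD}$. Summing along chains gives
$$\sup_v\|S(v)\|\le C\big(\kappa+\sqrt{1/D+N/D^3}\big).\tag{A.8}$$

Now work on $\mathcal G$, and let $J=\{k:\langle v,v_k\rangle^2>\kappa^2\}$. By Lemma A.2(b), any bounded number of the $v_k$, or of the $x_k$, has a Gram matrix of norm $1+o(1)$. Hence $|J|\le2/\kappa^2$, and both $\sum_{J}\langle v,v_k\rangle^2$ and $\sum_J\langle x,x_k\rangle^2$ are at most $1+o(1)$. It follows that
$$W(x,v)=x^\top S(v)x+\sum_{k\in J}\langle x,x_k\rangle^2\langle v,v_k\rangle^2+O(\kappa^2)+o(1).$$
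The sum is at most $(1+o(1))\,m(x,v)$ by Cauchy–Schwarz. It is at least $m(x,v)^2-\kappa^2$, as one sees by considering the maximizing index. Choose $\kappa$ and $c$ small, and use (A.8). ∎

**Lemma A.4.** *Fix data in $\mathcal G$ and let $0<s\le c_2R/D$. Extend $(\xi_t)$ to negative times, and set $e_t=\sum_{i\ge0}A^i\xi_{t-1-i}$ and $\bar\theta_t=(I-A^t)\theta^\infty$. With probability $1-o(1)$, for all $0\le t\le T$,*
$$\|e_t\|\le2D/\sqrt{2c_0},\qquad\theta_t=\bar\theta_t+s(e_t-A^te_0).$$
*If $s=0$, then $\theta_t=\bar\theta_t$ for all $t$.*

*Proof.* The covariance of $e_t$ is $(I-A^2)^{-1}\preceq I/(2c_0)$. So the first bound fails with probability at most $(T+1)e^{-D^2/2}$. The displayed expression for $\theta_t$ solves (3.1) from $\theta_0=0$. Its norm is at most $R/2+4sD/\sqrt{2c_0}\le R$, so the projection never acts. The same argument applies when $s=0$. ∎

**Lemma A.5.** *Let an attack be based on an observation $O$, and put $I_k=I(\text{prompt }k;O)$. Then*
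$$\mathbb EF_\alpha\le\frac CD\Big(1+\frac1N\sum_kI_k\Big),\qquad\sum_kI_k\le I(\text{data};O).$$

*Proof.* The second inequality holds because the prompts are independent. If the list were independent of prompt $k$, it would expose that prompt with probability at most $4Ne^{-\alpha^2D/2}\le e^{-\alpha^2D/4}$, by the spherical cap bound. Data processing for relative entropy therefore gives
$$\mathbb P(\text{prompt }k\text{ is exposed})\cdot\alpha^2D/4\le I_k+\log2 .$$
Average over $k$. ∎
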